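\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\newcommand{\shull}{\mathrm{star}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Sharper Moment: Optimal Guarantees for\\ Noise-Oblivious Distributionally Robust Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

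\begin{document}
\maketitle

\begin{abstract}
A predictor serving $M$ distributions with different, unknown levels of label noise should be close to the true conditional expectation on each of them. Hastings, Jung, Peale and Syrgkanis proved that minimizing an adversarial moment violation gives worst-case squared distance at most $\OPT+\epsilon$. Here $\OPT$ is the best value in the hypothesis class and $\epsilon$ bounds the approximation error on each single distribution. We determine the best guarantee available to a learner that outputs a convex combination of hypotheses. It is an explicit function
$\Phi_{M,\epsilon}(\OPT)\le\min\{\OPT+(1-\frac1M)\epsilon,\ \frac{2M}{M+1}\OPT\}$,
and our lower bound matches it exactly for every $M$ and $\epsilon$. For two distributions, the approximation factor drops from $2$ to $4/3$. With $2n$ samples per distribution, we attain this guarantee up to $O(\delta_n^2+\log(M)/n+\sqrt{\OPT\log(M)/n})$, where $\delta_n$ is a critical radius. Earlier bounds contain the larger term $\delta_n\sqrt{\OPT}$. In ours, the complexity of the class enters only at the fast rate. The same technique removes the complexity from the slow term in the minimax regret bound of Agarwal and Zhang.
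\end{abstract}

\section{Introduction}
A model that is accurate on average can be poor on a subpopulation. Minimizing the largest loss over distributions $D_1,\dots,D_M$ is the usual remedy \citep{sagawa}, but it gives priority to whichever distribution has the noisiest labels. \citet{hastings} therefore judge a predictor $h$ by its distance to $h_0(X)=\E[Y\mid X]$:
\[
\err_j(h):=\|h-h_0\|_{L^2(D_j)}^2,\qquad \OPT:=\inf_{h\in\cH}\max_{j}\err_j(h).
\]
Square losses reveal $\err_j$ only up to an additive constant, since they do not separate label noise from structure that $\cH$ fails to capture. Suppose that each distribution on its own can be fit by $\cH$ with error $\epsilon$. The main theorem of \citet[Theorem 2.6]{hastings}, at its best tuning, says that their min-max adversarial moment solution $h_*$ satisfies
\begin{equation}\label{eq:old}
\max_j\err_j(h_*)\le\OPT+\epsilon .
\end{equation}
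One can always take $\epsilon\le\OPT$, so this is a $2$-approximation. With $n$ samples per distribution, their Theorem 3.1 has leading terms $16\,\OPT+20\epsilon$. For bounded classes, optimizing the parameters in their Theorem B.4 gives
\begin{equation}\label{eq:oldn}
\OPT+\epsilon+O\big(\delta_n^2+\delta_n\sqrt{\OPT}\big),
\end{equation}
where $\delta_n$ is a critical radius, with $\delta_n^2\gtrsim\log(M)/n$. The minimax regret bound of \citet{agarwal} has a remainder of the same shape.

We improve both parts of \eqref{eq:oldn}. The leading term becomes $\Phi_{M,\epsilon}(\OPT)$, where
\begin{equation}\label{eq:phi}
\Phi_{M,\epsilon}(v):=
\begin{cases}
\epsilon+\Big(\dfrac{(M-1)\sqrt v+\sqrt{v-\epsilon}}{M}\Big)^2 & \text{if }\epsilon\le\big(1-\frac1{(M+1)^2}\big)v,\\[8pt]
\dfrac{2M}{M+1}\,v&\text{otherwise,}
\end{cases}
\end{equation}
and we prove that this function is optimal. Reaching it takes a new estimator, because \eqref{eq:old} is tight for $h_*$. We use moment violations as constraints. Each distribution selects an \emph{advocate}, a hypothesis that serves it well and has controlled violation on all distributions. We then average the advocates with explicit weights.

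To improve the remainder, we fit the estimator on two independent halves of the data and return the midpoint. On each distribution, the amount by which one fit overfits its half is controlled by its distance to the other fit. Taking the midpoint gains a quarter of that squared distance, which pays for the overfitting. For a $d$-dimensional class, with $\OPT$ and $M$ constant, the remainder falls from $\sqrt{d/n}$ to $d/n+1/\sqrt n$.

\subsection*{Our Contributions}
\begin{enumerate}
\item A population guarantee of $\Phi_{M,\epsilon}(\OPT)$ for every class $\cH$, using a predictor in $\mathrm{conv}(\cH)$. A lower bound matches it for all such learners, and for arbitrary learners when $M=2$ (Section~\ref{sec:pop}).
\item A finite sample guarantee with the same leading term, whose square-root term is free of class complexity and has the optimal order (Theorems~\ref{thm:finite} and~\ref{thm:ratelb}).
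\item The corresponding improvement in rate for minimax regret (Theorem~\ref{thm:mro}).
\item A reduction of the estimator to convex programs when $\cH$ is convex (Section~\ref{sec:comp}).
\end{enumerate}

\subsection{Related Work}
\paragraph{Moment Violations and Minimax Regret} We take the problem, the approximation assumption and the moment criterion from \citet{hastings}, who build on \citet{dikkala}. For convex classes and square loss, \citet[Section 4]{agarwal} obtain worst-case regret $R^*+O(\sqrt{R^*Wd/N}+Wd/N)$ from $N$ samples with importance weights at most $W$. Here $R^*$ is the minimax regret and $d$ includes a log covering number. \citet{zhang} give stochastic approximation methods for convex Lipschitz losses, with a $\tilde O(1/\sqrt n)$ rate whose constant depends on the size of the domain. \citet{mo} study generalization to unseen groups. To our knowledge, \eqref{eq:old} had not been improved.

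\paragraph{Fast Rates with Many Distributions} \citet{hanashiro} separate a fast learning cost from a slow testing cost in classification with bounded noise, which is close in spirit to our remainder. Their class contains a common Bayes classifier, and they output a separate predictor for each distribution. \citet{sun} prove fast rates under a Bernstein condition when the groups are known subsets of the domain. We output one predictor, allow misspecification, and do not observe the group at prediction time.

\paragraph{Aggregation} Using the curvature of square loss to cancel estimation error is the principle behind optimal aggregation \citep{audibert,lecue,liang}. The midpoint identity we use is the ambiguity decomposition of \citet{krogh}. \citet{eaton} apply it to two independently trained models to bound their disagreement. We use it to convert empirical guarantees into population guarantees on all distributions at once. Our question about the leading term parallels the optimal approximation factor in density estimation \citep{bkm}. Our lower bound hides signal in random signs, as in classical lower bounds for estimating the Bayes risk \citep{antos}.

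\section{Optimal Solutions via Moment-Constrained Advocates}\label{sec:pop}
Let $M\ge2$, and let $Y$ and all $h\in\cH$ be square integrable under each $D_j$. Write $\E_j$ and $\|\cdot\|_j$ for the expectation and $L^2$ norm under $D_j$, and put $L_j(h)=\E_j(Y-h(X))^2$. Our upper bounds remain valid if $h_0$ depends on $j$. Our lower bounds use a common $h_0$.

\begin{assumption}[Approximation Error]\label{ass}
The learner is given $\epsilon\in(0,\infty]$ such that $\epsilon_j:=\inf_{h\in\cH}\err_j(h)\le\epsilon$ for all $j$.
\end{assumption}
The choice $\epsilon=\infty$ is always valid. We abbreviate $\Phi=\Phi_{M,\epsilon}$. Lemma~\ref{lem:phi} shows that $\Phi$ is nondecreasing and $2$-Lipschitz, with $\Phi(v)\ge v$.

Our test functions come from a bounded extrapolation of $\cH$:
\[
\cG:=\Big\{\sum_{k=1}^3\alpha_kh_k:\ h_k\in\cH,\ \sum_k\alpha_k=1,\ \sum_k|\alpha_k|\le5\Big\}.
\]
For convex $\cH$ this is $3\cH-2\cH$. The regret and the moment violation of $h$ on $D_j$ are
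\begin{align*}
R_j(h)&:=L_j(h)-\inf_\cH L_j=\err_j(h)-\epsilon_j,\\
V_j(h)&:=\sup_{f\in\cG-h}\E_j\big[2(Y-h(X))f(X)-f(X)^2\big]=L_j(h)-\inf_\cG L_j .
\end{align*}
Since $\cH\subseteq\cG$ and $h_0$ minimizes $L_j$, we have $R_j\le V_j\le\err_j$.

Call $(u,v)\in\cH\times(0,\infty)$ \emph{feasible} if $\max_iV_i(u)\le v$. Such a pair represents the conjecture that $u$ has error at most $v$ on every distribution. If the conjecture is true, then $\epsilon_j\le\min\{\epsilon,v-R_j(u)\}$. In that case a predictor has error at most $\Phi(v)$ on $D_j$ whenever its regret is within the \emph{budget}
\[
b_j(u,v):=\Phi(v)-\min\{\epsilon,\ v-R_j(u)\}\ \ge0 .
\]
We will show that even if every distribution makes a different conjecture, a single predictor meets all $M$ budgets. For $r>0$, define
\[
s_0(r):=\sqrt{(r^2-\epsilon)_+},\qquad \Delta(r):=\min\Big\{r-s_0(r),\frac{Mr}{M+1}\Big\},\qquad a(r):=\exp\Big(-M\int_1^r\frac{dx}{\Delta(x)}\Big).
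\]

\begin{definition}[Advocate Aggregate]\label{def}
Fix a tolerance $\tau\ge0$. For each $j$, let $(u_j,v_j)$ minimize $b_j$ over feasible pairs to within $\tau$. The advocate aggregate is
\[
\bar h:=\sum_{j=1}^Mp_ju_j,\qquad p_j:=\frac{a(\sqrt{v_j})}{\sum_i a(\sqrt{v_i})}.
\]
\end{definition}
When $\epsilon=\infty$, the weights are simply $p_j\propto v_j^{-(M+1)/2}$. The aggregate lies in $\mathrm{conv}(\cH)$, and hence in $\cH$ when $\cH$ is convex.

The analysis begins with a substitute for the triangle inequality. It is needed because regret is in general not a squared distance.

\begin{lemma}[Triangle Inequality for Regrets]\label{lem:tri}
Fix a distribution and omit its index. Let $u,u'\in\cH$, $p\in[0,1]$ and $\rho=\sqrt{V(u')}$. There is $s\ge\sqrt{R(u)}$ such that
\[
L(pu+(1-p)u')-L(u)\le(ps+(1-p)\rho)^2-s^2 .
\]
\end{lemma}
\begin{proof}
Put $\sigma=\sqrt{V(u)}$ and $\kappa=\inf_\cH V$, so that $R(u)=\sigma^2-\kappa\ge0$. Let $\Gamma=(\sigma-\rho)^2-\|u-u'\|^2$ and $g_x=xu+(1-x)u'$. For all real $x$,
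\begin{equation}\label{eq:line}
V(g_x)=x\sigma^2+(1-x)\rho^2-x(1-x)\|u-u'\|^2=(x\sigma+(1-x)\rho)^2+x(1-x)\Gamma .
\end{equation}
If $\Gamma\le0$, take $s=\sigma$.

Suppose $\Gamma>0$, so that $\sigma\ne\rho$. For $x\in[-2,3]$ we have $g_x\in\cG$ and thus $V(g_x)\ge0$. If $\sigma$ or $\rho$ were zero, \eqref{eq:line} would be negative just above $x=1$ or just below $x=0$, respectively. So both are positive. Let $K=\min\{\sigma,\rho\}/|\sigma-\rho|$ and $x^*=\rho/(\rho-\sigma)\in\{-K,1+K\}$. Then $V(g_{x^*})=-K(K+1)\Gamma<0$. This forces $K>2$, and in particular $\rho\le3\sigma/2$.

For $h\in\cH$, the function $(1-\frac2K)h+\frac2Kg_{x^*}$ is an affine combination of $h,u,u'$ whose coefficients have $\ell_1$ norm $5$. It therefore lies in $\cG$, and convexity of $V$ gives $0\le(1-\frac2K)V(h)-2(K+1)\Gamma$. Taking the infimum over $h$,
\[
\Gamma\le\frac{K-2}{2K(K+1)}\,\kappa\le\frac{\kappa}{16}.
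\]
Now choose $s=\sqrt{\sigma^2-\kappa/2}\ge\sqrt{R(u)}$. Then $s\ge2\sigma/3$, so $\rho/(\sigma+s)\le9/10$, and
\begin{align*}
\big[(ps+(1-p)\rho)^2-s^2\big]-\big[(p\sigma+(1-p)\rho)^2-\sigma^2\big]
&=\frac{(1-p)\kappa}{2}\Big(1+p-\frac{2p\rho}{\sigma+s}\Big)\\
&\ge\frac{p(1-p)\kappa}{10}\ge p(1-p)\Gamma .
\end{align*}
Together with \eqref{eq:line} at $x=p$, this proves the claim.
\end{proof}

The weights are chosen to make the next scalar inequality hold. It is proved in Appendix~\ref{app:weights}.

\begin{lemma}[Weights]\label{lem:weights}
Let $r_1,\dots,r_M>0$ and $p_i=a(r_i)/\sum_ka(r_k)$. Fix $j$. For $i\ne j$, let $q_i=p_i/(1-p_j)$ and $s_i\ge s_0(r_j)$. Then
\[
r_j^2+\sum_{i\ne j}q_i\big[(p_js_i+(1-p_j)r_i)^2-s_i^2\big]\le\Phi(r_j^2).
\]
\end{lemma}

\begin{corollary}[All Budgets Are Met]\label{cor:budget}
Form $\bar h$ from any feasible pairs $(u_i,v_i)$ with the weights of Definition~\ref{def}. Fix $j$, and for $i\ne j$ put $q_i=p_i/(1-p_j)$ and $g_i=p_ju_j+(1-p_j)u_i\in\cG$. Then $\bar h=\sum_{i\ne j}q_ig_i$ and
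\[
R_j(\bar h)\le\sum_{i\ne j}q_iR_j(g_i)\le b_j(u_j,v_j).
\]
This holds for arbitrary distributions, whether or not they satisfy Assumption~\ref{ass}.
\end{corollary}
\begin{proof}
The first inequality is convexity. Let $r_i=\sqrt{v_i}$, $t=\min\{\epsilon,v_j-R_j(u_j)\}$ and $c=v_j-t-R_j(u_j)\ge0$. Apply Lemma~\ref{lem:tri} to $u_j,u_i$ on $D_j$, obtaining a number $s$, and set $s_i=\sqrt{s^2+c}$. Then $s_i^2\ge v_j-t\ge v_j-\epsilon$, so $s_i\ge s_0(r_j)$. Since $V_j(u_i)\le r_i^2$ and $s\le s_i$,
\[
R_j(g_i)+t\le v_j-s_i^2+(p_js_i+(1-p_j)r_i)^2 .
\]
Average with the weights $q_i$ and apply Lemma~\ref{lem:weights}.
\end{proof}

The improvement of \eqref{eq:old} follows.

\begin{theorem}[Optimal Population Guarantee]\label{thm:pop}
For any class $\cH$ satisfying Assumption~\ref{ass}, the advocate aggregate satisfies
\[
\max_j\err_j(\bar h)\le\Phi_{M,\epsilon}(\OPT)+\tau\le\min\Big\{\OPT+\Big(1-\frac1M\Big)\epsilon,\ \frac{2M}{M+1}\OPT\Big\}+\tau .
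\]
\end{theorem}
\begin{proof}
For $v>\OPT$, choose $h\in\cH$ with $\max_i\err_i(h)\le v$. Then $(h,v)$ is feasible and $b_j(h,v)\le\Phi(v)-\epsilon_j$. By Corollary~\ref{cor:budget},
\[
\err_j(\bar h)=R_j(\bar h)+\epsilon_j\le b_j(h,v)+\tau+\epsilon_j\le\Phi(v)+\tau .
\]
Let $v\downarrow\OPT$. The second inequality is part of Lemma~\ref{lem:phi}.
\end{proof}

\begin{remark}[A New Estimator Is Needed]\label{rem:tight}
Let $\epsilon\le v$, $\eta>0$ and $\cH=\{\theta\phi:\theta\in\mathbb R\}$. Let $D_1$ be uniform on two points where $\phi=1$ and $Y=h_0=\pm\sqrt\epsilon$. Let the other distributions sit on a third point where $\phi=\eta$ and $Y=\sqrt v$. Taking $\theta=0$ shows $\OPT\le v$. With test class $\shull(\cH-\cH)=\cH$ and any multiplier $c>0$, the objective of \citet{hastings} is $c^{-1}\max\{\theta^2,(\sqrt v-\eta\theta)^2\}$. Its minimizer $\theta=\sqrt v/(1+\eta)$ is also the minimax regret solution, and its error tends to $v+\epsilon$ as $\eta\to0$.

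The example also explains why our estimator takes $\epsilon$ as an input. If the labels on $D_1$ are replaced by pure noise $\pm\sqrt\epsilon$, the losses on $\cH$ do not change, all $\epsilon_j$ vanish, and the same $\theta$ becomes the unique optimum. So a proper rule that sees only these losses, and is optimal whenever all $\epsilon_j$ vanish, cannot improve on \eqref{eq:old}.
\end{remark}

We next show that $\Phi$ cannot be lowered. Let $\mathcal P(\cH,v,\epsilon)$ be the set of tuples $(D_1,\dots,D_M)$ with $|Y|\le1$, a common $h_0$, $\OPT\le v$ and $\max_j\epsilon_j\le\epsilon$.

\begin{theorem}[Matching Lower Bound]\label{thm:lb}
Let $M\ge2$, $\epsilon\in(0,\infty]$ and $v\in(0,1/4]$. There are finite-dimensional compact convex classes $\cH_1,\cH_2$ of functions bounded by $1$ for which the following holds at every finite sample size, even for randomized learners that know $v$ and $\epsilon$.
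\begin{enumerate}
\item[(i)] Every learner with output in $\mathrm{span}(\cH_1)$ has $\sup_{\mathcal P(\cH_1,v,\epsilon)}\E\max_j\err_j(\hat h)\ge\Phi_{M,\epsilon}(v)$.
\item[(ii)] Every learner, with no restriction on its output, has
\[
\sup_{\mathcal P(\cH_2,v,\epsilon)}\E\max_j\err_j(\hat h)\ge\Phi_{M,\epsilon}(v)-\frac{M-2}{M^2}\cdot\frac{\min\{\epsilon,v\}^2}{v}.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lb}. By (ii), $\Phi$ is optimal among all learners when $M=2$. Letting $\epsilon/v\to0$ shows that the coefficient $1-1/M$ is optimal among all learners for every $M$.

\section{Finite Sample Analysis}\label{sec:finite}
In this section $|Y|\le1$ and $|h|\le1$ for all $h\in\cH$. Other bounds reduce to this case by scaling. We have two independent halves of data, each containing $n$ i.i.d.\ samples from every $D_j$. The letter $C$ denotes a universal constant that may change between occurrences. We make the usual separability and measurability assumptions.

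For a symmetric star-shaped class $\cF$, say that $\delta_n>0$ \emph{bounds the critical radius} of $\cF$ if
\[
\E\sup_{f\in\cF:\ \|f\|_j\le\delta_n}\frac1n\sum_{i=1}^n\sigma_if(X_i)\le\delta_n^2\qquad\text{for every }j,
\]
where the $X_i$ are drawn from $D_j$ and the $\sigma_i$ are independent uniform signs. We use the class
\[
\cF_\cH:=\Big\{\sum_{k=1}^6\alpha_kh_k:\ h_k\in\cH,\ \sum_k\alpha_k=0,\ \sum_k|\alpha_k|\le10\Big\}\supseteq\cG-\cG .
\]
For convex $\cH$ we have $\cF_\cH=5(\cH-\cH)$. Its critical radius is then, up to a constant, that of the class $\shull(\cH-\cH)=\{c(h-h'):h,h'\in\cH,\ c\in[0,1]\}$ used by \citet{hastings}.

Our estimator applies Definition~\ref{def} to the empirical distributions of each half, with $\tau=1/n$ and with $v$ restricted to the grid $\{\frac1n,\frac2n,\dots,4\}$. The value $v=4$ is always feasible. It returns the midpoint $\hat h$ of the two aggregates. For $\zeta\in(0,1)$, write
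\[
\lambda:=\frac{\log(2M/\zeta)}{n}.
\]

\begin{theorem}[Optimal Guarantee from Finite Samples]\label{thm:finite}
Suppose that Assumption~\ref{ass} holds and $\delta_n$ bounds the critical radius of $\cF_\cH$. With probability at least $1-\zeta$,
\[
\max_j\err_j(\hat h)\le\Phi_{M,\epsilon}(\OPT)+C\Big(\delta_n^2+\lambda+\sqrt{\OPT\cdot\lambda}\Big).
\]
\end{theorem}

The midpoint step also improves minimax regret optimization. This needs neither $\epsilon$ as an input nor an enlarged class.

\begin{theorem}[Midpoint of Minimax Regret Solutions]\label{thm:mro}
Suppose $\delta_n$ bounds the critical radius of $\shull(\cH-\cH)$. On each half, minimize the largest empirical regret over $\cH$ to within $1/n$, and let $\tilde h$ be the midpoint of the two solutions. Each of the following holds with probability at least $1-\zeta$.
\begin{enumerate}
\item[(i)] For any $\cH$, $\ \max_j\err_j(\tilde h)\le\OPT+\max_j\epsilon_j+C(\delta_n^2+\lambda+\sqrt{\OPT\cdot\lambda})$.
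\item[(ii)] For convex $\cH$ and $R^*=\inf_{\cH}\max_jR_j$, $\ \max_jR_j(\tilde h)\le R^*+C(\delta_n^2+\lambda+\sqrt{R^*\lambda})$.
\end{enumerate}
\end{theorem}

\begin{remark}[Importance Weights]
The proofs do not use independence between distributions within a half, so they also cover the sampling model of \citet{agarwal}. Suppose each half has $N$ reference samples, with known weights at most $W$. Rejection sampling yields $n=\lfloor N/(2W)\rfloor$ samples from every $D_j$ in each half, except with probability $2Me^{-N/(8W)}$. Part (ii) then replaces their term $\sqrt{R^*Wd/N}$ by $\sqrt{R^*W\log(2M/\zeta)/N}$.
\end{remark}

The square-root term that remains is necessary.

\begin{theorem}[Lower Bound on the Slow Term]\label{thm:ratelb}
Let $v\in(0,1/4]$ and $n\ge\log M$. There are a convex class $\cH$ and a family of instances, each with $\OPT=v$, all $\epsilon_j=0$ and $\delta_n^2=1/n$, such that every learner with output in $\cH$ has
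$\E\max_j\err_j(\hat h)\ge v+C^{-1}\sqrt{v\log(M)/n}$ on some instance.
\end{theorem}
Appendix~\ref{app:finite} proves these three theorems.

\subsection{Sample Complexity for Linear and Finite Classes}
If $\cH$ lies in a $d$-dimensional linear space, so does $\cF_\cH$, and we may take $\delta_n^2=d/n$. Theorem~\ref{thm:finite} then gives error $\Phi_{M,\epsilon}(\OPT)+\alpha$ with
\[
n=O\Big(\frac{d+\log(M/\zeta)}{\alpha}+\frac{\OPT\cdot\log(M/\zeta)}{\alpha^2}\Big).
\]
In comparison, \eqref{eq:oldn} needs order $d\cdot\OPT/\alpha^2$ samples to guarantee the larger error $\OPT+\epsilon+\alpha$. Our term $d/\alpha$ is the usual cost of a single well-specified regression, and Theorem~\ref{thm:ratelb} accounts for the term $\OPT\log(M)/\alpha^2$.

If $\cH$ is finite, $\cF_\cH$ is a bounded subset of a union of $|\cH|^6$ spaces of dimension at most six. The same sample bound then holds with $d=\log(2|\cH|)$.

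\section{Computation}\label{sec:comp}
For fixed $v$, the budget $b_j(u,v)$ is nondecreasing in $L_j(u)$. With hats denoting empirical quantities, it therefore suffices to solve
\[
\min_{u\in\cH}\hat L_j(u)\quad\text{subject to}\quad \hat L_i(u)\le v+\inf_\cG\hat L_i\ \text{ for all }i
\]
for each $j$ and each grid point $v$. Each half requires $2M$ regressions, over $\cH$ and $\cG$, and at most $4nM$ such programs. All of these are convex when $\cH$ is convex. For a Euclidean ball of linear predictors they are convex quadratically constrained quadratic programs. The estimator of Theorem~\ref{thm:mro} needs only two runs of a minimax regret solver.

\section{Discussion}
Theorems~\ref{thm:pop}, \ref{thm:lb} and~\ref{thm:finite} identify the exact worst-case price of unknown noise levels for learners that output convex combinations of hypotheses. The gain in the leading term is largest for small $M$. As $M\to\infty$, the lower bound shows that \eqref{eq:old} with $\epsilon\le\OPT$ becomes optimal. The gain in rate holds for every $M$, and matters whenever the complexity of $\cH$ is large compared with $\log M$.

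We leave three questions open. For $M\ge3$ we have not determined the exact guarantee for unrestricted learners, although Theorem~\ref{thm:lb}(ii) bounds what they could gain. Our finite sample results concern bounded classes and do not include the norm adaptivity of \citet[Theorem 3.1]{hastings}. Finally, we do not know whether $\Phi$ can be attained at the computational cost of a single min-max problem.

\begin{thebibliography}{99}\small
\bibitem[Agarwal and Zhang(2022)]{agarwal} A. Agarwal and T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. \emph{COLT}, 2022. arXiv:2202.05436.
\bibitem[Antos et~al.(1999)]{antos} A. Antos, L. Devroye, and L. Gy\"orfi. Lower bounds for Bayes error estimation. \emph{IEEE TPAMI}, 1999.
\bibitem[Audibert(2007)]{audibert} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. \emph{NIPS}, 2007.
\bibitem[Bousquet et~al.(2019)]{bkm} O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. \emph{COLT}, 2019.
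\bibitem[Dikkala et~al.(2020)]{dikkala} N. Dikkala, G. Lewis, L. Mackey, and V. Syrgkanis. Minimax estimation of conditional moment models. \emph{NeurIPS}, 2020.
\bibitem[Eaton et~al.(2026)]{eaton} E. Eaton et al. Model agreement via anchoring. Preprint, 2026.
\bibitem[Hanashiro et~al.(2026)]{hanashiro} R. Hanashiro, A. Shetty, and P. Jaillet. Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise. arXiv:2602.21039, 2026.
\bibitem[Hastings et~al.(2024)]{hastings} J. Hastings, C. Jung, C. Peale, and V. Syrgkanis. Taking a moment for distributional robustness. arXiv:2405.05461, 2024.
\bibitem[Krogh and Vedelsby(1994)]{krogh} A. Krogh and J. Vedelsby. Neural network ensembles, cross validation, and active learning. \emph{NIPS}, 1994.
\bibitem[Lecu\'e and Mendelson(2009)]{lecue} G. Lecu\'e and S. Mendelson. Aggregation via empirical risk minimization. \emph{Probability Theory and Related Fields}, 2009.
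\bibitem[Liang et~al.(2015)]{liang} T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem[Mo et~al.(2024)]{mo} W. Mo, W. Tang, S. Xue, Y. Liu, and J. Zhu. Minimax regret learning for data with heterogeneous sub-populations. arXiv:2405.01709, 2024.
\bibitem[Sagawa et~al.(2020)]{sagawa} S. Sagawa, P. W. Koh, T. Hashimoto, and P. Liang. Distributionally robust neural networks for group shifts. \emph{ICLR}, 2020.
\bibitem[Sun et~al.(2026)]{sun} H. Sun, E. Chzhen, L. Ganassali, and G. Stoltz. A general condition for fast rates in multi-group learning. arXiv:2610.26198, 2026.
\bibitem[Tsybakov(2009)]{tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Wainwright(2019)]{wainwright} M. Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.
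\bibitem[Zhang et~al.(2024)]{zhang} L. Zhang, H. Bai, W.-W. Tu, P. Yang, and Y. Hu. Efficient stochastic approximation of minimax excess risk optimization. \emph{ICML}, 2024. arXiv:2306.00026.
\end{thebibliography}

\appendix
\section{Proofs from Section~\ref{sec:pop}}
\subsection{Preliminary Lemma}
\begin{lemma}[Properties of $\Phi$]\label{lem:phi}
For $r\ge0$ and $v=r^2$,
\begin{equation}\label{eq:var}
\Phi(v)=v+\max_{s\ge s_0(r)}\Big[\Big(\frac{s+(M-1)r}{M}\Big)^2-s^2\Big].
\end{equation}
For $r>0$ the maximizer is $s=r-\Delta(r)$. Moreover, $\Phi$ is nondecreasing and $2$-Lipschitz, and
$v\le\Phi(v)\le\min\{v+(1-\frac1M)\epsilon,\frac{2M}{M+1}v\}$.
\end{lemma}
\begin{proof}
The bracket is a concave quadratic in $s$ with vertex $r/(M+1)$, where it equals $\frac{M-1}{M+1}v$. The constrained maximizer is thus $\max\{s_0(r),r/(M+1)\}=r-\Delta(r)$. This proves \eqref{eq:var} and $\Phi(v)\le\frac{2M}{M+1}v$. Substituting $t=v-s^2$,
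\[
\Phi(v)=\max_{0\le t\le\min\{\epsilon,v\}}\Big[t+\Big(\frac{(M-1)\sqrt v+\sqrt{v-t}}{M}\Big)^2\Big].
\]
Hence $\Phi$ is nondecreasing, and $t=0$ gives $\Phi(v)\ge v$. By Jensen's inequality the square is at most $v-t/M$, which gives the remaining upper bound. Since $\sqrt{v(v-t)}$ is jointly concave, $\Phi$ is concave. A nondecreasing concave function with $0\le\Phi(v)\le2v$ on $[0,\infty)$ is $2$-Lipschitz.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}
Write $r=r_j$. We first reduce to the case where the other radii are equal. Since $\Delta$ is positive and continuous, $a$ is continuously differentiable and strictly decreasing. Let $\psi(y)=y\,(a^{-1}(y))^2$. At $y=a(x)$,
\[
\psi'(y)=x^2-\frac{2x\Delta(x)}{M}=\max\Big\{\Big(1-\frac2M\Big)x^2+\frac2Mxs_0(x),\ \frac{M-1}{M+1}x^2\Big\}.
\]
This is nondecreasing in $x$, so $\psi$ is concave. Define $x$ by $(M-1)a(x)=\sum_{i\ne j}a(r_i)$. Jensen's inequality for $\psi$ gives $\sum_iq_ir_i^2\le x^2$. Also
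\[
p_j=p(x):=\frac{a(r)}{a(r)+(M-1)a(x)}.
\]
Let $\bar s=(\sum_iq_is_i^2)^{1/2}\ge s_0(r)$. By Minkowski's inequality, the sum in the lemma is at most $(p_j\bar s+(1-p_j)x)^2-\bar s^2$, and hence at most
\[
G(x):=\max_{s\ge s_0(r)}\big[(p(x)s+(1-p(x))x)^2-s^2\big].
\]
Since $p(r)=1/M$, \eqref{eq:var} gives $r^2+G(r)=\Phi(r^2)$. It remains to show that $G$ is maximized over $x>0$ at $x=r$.

Write $p=p(x)$. The maximizer in $G(x)$ is unique and equals $s=\max\{s_0(r),px/(1+p)\}$, which is continuous in $x$. We have $p'=Mp(1-p)/\Delta(x)$, so the envelope theorem gives
\[
G'(x)=2\big(ps+(1-p)x\big)(1-p)\Big(1-\frac{Mp(x-s)}{\Delta(x)}\Big).
\]
Compare the following two minima term by term:
\[
Mp(x-s)=\min\Big\{Mp\,(x-s_0(r)),\ \frac{Mpx}{1+p}\Big\},\qquad
\Delta(x)=\min\Big\{x-s_0(x),\ \frac{Mx}{M+1}\Big\}.
\]
Note that $x-s_0(x)\ge0$. If $x\ge r$, then $Mp\ge1$ and $s_0(x)\ge s_0(r)$, so each term on the left is at least its counterpart and $G'(x)\le0$. If $x\le r$, then $Mp\le1$ and $s_0(x)\le s_0(r)$, so each term is at most its counterpart and $G'(x)\ge0$. \qed

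\subsection{Proof of Theorem~\ref{thm:lb}}\label{app:lb}
Put $r=\sqrt v$, $\Delta=\Delta(r)$, $s=r-\Delta$, $t=v-s^2$ and $\mu_0=r-\Delta/M$. Then $t\le\min\{\epsilon,v\}$ and $\Phi(v)=t+\mu_0^2$.

\paragraph{A common construction.} We will specify a finite set $T$ of types, subsets $T_j\subseteq T$, a number $\mu\in[0,r]$, and signs $o_j(z)$ for $z\in T_j$. Each type belongs to at most two of the subsets, and if it belongs to two, their signs are opposite. The domain is $T\times\mathbb N\times\{\pm1\}^2$, and hypotheses depend only on the type.

Fix a large $N$. Draw $J$ uniformly from $[M]$, and independent uniform signs $\alpha_k,\sigma_k$ for $k\in[N]$. To sample from $D_j$, draw $z\in T_j$, $k\in[N]$ and $b\in\{\pm1\}$ uniformly, and set
\[
X=(z,k,o_j(z)\alpha_k,b),\qquad Y=\mu\,o_j(z)+\sqrt t\cdot\begin{cases}b\sigma_k&\text{if }j=J,\\ \text{a fresh uniform sign}&\text{if }j\ne J.\end{cases}
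\]
The covariate supports are disjoint, so there is a common $h_0$. Also $|Y|\le2r\le1$. For $h$ depending only on the type, averaging over $b$ gives
\begin{equation}\label{eq:lberr}
\err_j(h)=\frac1{|T_j|}\sum_{z\in T_j}(h(z)-\mu\,o_j(z))^2+t\,\mathbf 1\{j=J\}.
\end{equation}
Let $m$ be the total sample size, and let $A$ be the event that the sampled indices $k$ are distinct. Then $\Pr(A)\ge1-m^2/N$. On $A$, the law of the data does not depend on $J$. Given the data on $A$, the index $J$ and the signs $\alpha_k,\sigma_k$ at unsampled indices are therefore still independent and uniform.

\paragraph{Part (i).} Take $T=[M]$, $T_j=\{j\}$, $o_j=1$, $\mu=\mu_0$ and $\cH_1=\{h\in[-1,1]^M:\sum_jh(j)=0\}$. Some hypothesis has $h(j)=\mu_0$, so $\epsilon_j\le t\le\epsilon$. The hypothesis with $h(J)=(M-1)\Delta/M$ and all other entries $-\Delta/M$ has error $s^2+t=v$ on $D_J$ and $r^2=v$ elsewhere. Thus every instance lies in $\mathcal P(\cH_1,v,\epsilon)$.

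For any $\hat h\in\mathrm{span}(\cH_1)$, on $A$ we have
\[
\E[\err_J(\hat h)\mid\text{data},\hat h]=t+\frac1M\sum_j(\hat h(j)-\mu_0)^2\ge t+\mu_0^2=\Phi(v).
\]
Let $N\to\infty$.

\paragraph{Part (ii).} Let $T$ consist of the two-element subsets of $[M]$, and let $T_j$ consist of those containing $j$. Set $o_j(z)=1$ if $j=\min z$ and $o_j(z)=-1$ otherwise. Let $\cH_2=[-1,1]^T$, so that $\epsilon_j\le t$. By continuity, choose $\mu\in[s,r]$ with
\begin{equation}\label{eq:mu}
(M-2)\mu^2+(2\mu-s)^2=(M-1)v .
\end{equation}
Consider the hypothesis equal to $(\mu-s)o_J$ on $T_J$ and zero elsewhere. By \eqref{eq:lberr} and \eqref{eq:mu}, it has error $v$ on every distribution. So every instance lies in $\mathcal P(\cH_2,v,\epsilon)$.

Now let $\hat h$ be arbitrary. Condition on it and on the data, on the event $A$. For an unsampled $k$ and fixed $J$, $z\in T_J$ and $b$, the squared error averaged over $\alpha_k,\sigma_k$ is
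\[
t+\frac12\sum_{\beta=\pm1}\big(\hat h(z,k,\beta,b)-\mu\,o_J(z)\big)^2 .
\]
When $J$ is uniform and $z$ is uniform in $T_J$, the sign $o_J(z)$ is uniform given $z$. The average of the display is thus at least $t+\mu^2$. Therefore $\E\,\err_J(\hat h)\ge(1-m^2/N)(1-m/N)(t+\mu^2)$, which tends to $t+\mu^2$.

It remains to compare $\mu$ with $\mu_0$. Let $\rho=\mu+(\mu-s)/(M-1)$, so that $\mu=(s+(M-1)\rho)/M$. Then \eqref{eq:mu} becomes $r^2-\rho^2=\frac{M-2}{M^2}(\rho-s)^2$. In particular $s\le\mu\le\rho\le r$. Since $0\le\mu_0-\mu\le r-\rho$ and $\mu_0+\mu\le r+\rho$,
\[
\mu_0^2-\mu^2\le r^2-\rho^2\le\frac{M-2}{M^2}\Delta^2 .
\]
Finally, $\Delta=t/(r+s)\le\min\{\epsilon,v\}/\sqrt v$. \qed

\section{Proofs from Section~\ref{sec:finite}}\label{app:finite}
Throughout, $\gamma:=\delta_n^2+\lambda$. Note that $1/n\le\lambda\le\gamma$.

\subsection{Preliminary Lemmas}
Fix one distribution and omit its index. Let $\cK$ be a class of functions bounded by $5$, such that $\cK-\cK$ lies in a symmetric star-shaped class with critical radius bounded by $\delta_n$. Let $f_0$ be a fixed function bounded by $5$ with
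\begin{equation}\label{eq:margin}
\cE(g):=L(g)-L(f_0)\ge\|g-f_0\|^2\qquad\text{for all }g\in\cK .
\end{equation}
This always holds for $f_0=h_0$. If $\cK$ is convex, it also holds when $f_0$ is the projection of $h_0$ onto the $L^2$ closure of $\cK$. For a sample of size $n$, let $\hat\cE(g)=\hat L(g)-\hat L(f_0)$ and $\xi(g)=\cE(g)-\hat\cE(g)$.

On these functions the square loss is bounded by $36$ and is $12$-Lipschitz in the prediction. For fixed $g$ and $x\ge1$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:bern}
|\xi(g)|\le C\big(\|g-f_0\|\sqrt{x/n}+x/n\big).
\end{equation}
We also use Talagrand's inequality \citep[Chapter 3]{wainwright} in the following form. Let $Z$ be the largest absolute deviation between empirical and true means over a class of functions bounded by $b$ with variances at most $\sigma^2$. Then $Z\le2\E Z+C(\sigma\sqrt{x/n}+bx/n)$ with probability at least $1-e^{-x}$. The next lemma is a standard consequence.

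\begin{lemma}[Localization]\label{lem:loc}
Fix $g_0\in\cK$ and $x\ge1$. With probability at least $1-2e^{-x}$, every $g\in\cK$ satisfies
\[
|\xi(g)-\xi(g_0)|\le\tfrac1{16}\|g-g_0\|^2+C(\delta_n^2+x/n).
\]
\end{lemma}
\begin{proof}
Let $Z(r)$ be the supremum of the left side over $\|g-g_0\|\le r$. Symmetrization, contraction and star-shapedness give $\E Z(r)\le Cr\delta_n$ for $r\ge\delta_n$. For $k\ge0$ put $r_k^2=4^k(\delta_n^2+x/n)$, and apply Talagrand's inequality to $Z(r_k)$ with $(k+1)x$ in place of $x$. With probability at least $1-2e^{-x}$, for all $k$,
\[
Z(r_k)\le C(k+1)2^kr_0^2\le r_k^2/64+Cr_0^2 .
\]
Given $g$, use the least $k$ with $\|g-g_0\|\le r_k$. Either $k=0$ or $r_k\le2\|g-g_0\|$.
\end{proof}

The following lemma is the source of the improved rate. It makes no assumption about how the two fits are computed.

\begin{lemma}[Midpoint Generalization]\label{lem:mid}
Let $S,S'$ be independent samples of size $n$, with primes marking quantities computed on $S'$. Let $\hat g=\sum_iq_ig_i$ and $\hat g'=\sum_kq'_kg'_k$ be random convex combinations of at most $M$ elements of $\cK$ each. Suppose $(q_i,g_i)_i$ is independent of $S'$ and $(q'_k,g'_k)_k$ is independent of $S$. Put
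\[
B:=\max\Big\{0,\ \sum_iq_i\hat\cE(g_i),\ \sum_kq'_k\hat\cE'(g'_k)\Big\}.
\]
With probability at least $1-\zeta/(2M)$, both of the following hold:
\begin{enumerate}
\item[(a)] $\inf_\cK\hat\cE\ge-C\gamma$ and $\inf_\cK\hat\cE'\ge-C\gamma$;
\item[(b)] $\cE\big((\hat g+\hat g')/2\big)\le B+C(\gamma+\sqrt{B\lambda})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a deterministic $g^\circ\in\cK$ with $\cE(g^\circ)\le\inf_\cK\cE+\gamma$. On $S$, apply \eqref{eq:bern} and Lemma~\ref{lem:loc} at $g^\circ$ and at every $g'_k$. This is legitimate because these functions are independent of $S$. On $S'$, do the same at $g^\circ$ and at every $g_i$. With $x=\log(16M(M+1)/\zeta)\le Cn\lambda$, all these events hold with probability at least $1-\zeta/(2M)$.

For $g\in\cK$, \eqref{eq:margin} gives $\|g^\circ-f_0\|^2\le\cE(g)+\gamma$ and $\|g-g^\circ\|^2\le4\cE(g)+2\gamma$. Hence $|\xi(g^\circ)|$ and $|\xi(g)-\xi(g^\circ)|$ are each at most $\cE(g)/4+C\gamma$. It follows that
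\begin{equation}\label{eq:crude}
0\le\cE(g)\le2\hat\cE(g)+C\gamma\qquad\text{for all }g\in\cK,
\end{equation}
and likewise on $S'$. This proves (a).

For $g=g_i$ and $g'=g'_k$, we have
\begin{align*}
\cE(g)&=\hat\cE(g)+\big[\xi(g)-\xi(g')\big]+\xi(g')\\
&\le\hat\cE(g)+\tfrac1{16}\|g-g'\|^2+C\big(\gamma+\sqrt{\lambda\cE(g')}\big),
\end{align*}
and symmetrically for $\cE(g')$ using $S'$. Substitute these bounds into the identity
\[
\cE\Big(\frac{g+g'}2\Big)=\frac{\cE(g)+\cE(g')}2-\frac14\|g-g'\|^2 .
\]
The total coefficient of $\|g-g'\|^2$ is negative, so
\[
\cE\Big(\frac{g_i+g'_k}2\Big)\le\frac{\hat\cE(g_i)+\hat\cE'(g'_k)}2+C\Big(\gamma+\sqrt{\lambda\cE(g_i)}+\sqrt{\lambda\cE(g'_k)}\Big).
\]
Average with the weights $q_iq'_k$, using convexity of $\cE$ on the left and concavity of the square root on the right. By \eqref{eq:crude}, both $\sum_iq_i\cE(g_i)$ and $\sum_kq'_k\cE(g'_k)$ are at most $2B+C\gamma$. This proves (b).
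\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}
Let $\omega=\gamma+\sqrt{\OPT\cdot\lambda}$. For each $j$, apply Lemma~\ref{lem:mid} to $D_j$ with $\cK=\cG$ and $f_0=h_0$, writing each half's aggregate as in Corollary~\ref{cor:budget}. Here $\cE=\err_j$, and we write $\herr_j$ for $\hat\cE$. The conclusions hold for all $j$ with probability at least $1-\zeta/2$.

Choose deterministic $h^*,h_j\in\cH$ with $\max_i\err_i(h^*)\le\OPT+\gamma$ and $\err_j(h_j)\le\epsilon_j+\gamma$. Recall that $\epsilon_j\le\OPT$. By \eqref{eq:bern} and a union bound, with probability at least $1-\zeta/2$, on both halves and for all $j$,
\begin{equation}\label{eq:fixed}
\herr_j(h^*)\le\OPT+C\omega,\qquad \hat\epsilon_j:=\inf_\cH\herr_j\le\herr_j(h_j)\le\epsilon_j+C\omega .
\end{equation}

Fix a half. By Lemma~\ref{lem:mid}(a),
\[
\hat V_i(h^*)=\herr_i(h^*)-\inf_\cG\herr_i\le\OPT+C\omega\qquad\text{for all }i.
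\]
Let $v$ be the smallest grid point that is at least all the numbers $\hat V_i(h^*)$ and $\herr_i(h^*)$. It exists because these numbers are at most $\hat L_i(h^*)\le4$. Then $v\le\OPT+C\omega$, and $(h^*,v)$ is empirically feasible. Moreover,
\[
v-\hat R_j(h^*)=v-\herr_j(h^*)+\hat\epsilon_j\ge\hat\epsilon_j\qquad\text{and}\qquad\epsilon\ge\hat\epsilon_j-C\omega .
\]
Hence the empirical budget satisfies $\hat b_j(h^*,v)\le\Phi(v)-\hat\epsilon_j+C\omega$. Apply Corollary~\ref{cor:budget} to the empirical distributions. By the choice of the advocates and Lemma~\ref{lem:phi},
\[
\sum_{i\ne j}q_i\,\herr_j(g_i)=\sum_{i\ne j}q_i\hat R_j(g_i)+\hat\epsilon_j\le\hat b_j(h^*,v)+\frac1n+\hat\epsilon_j\le\Phi(\OPT)+C\omega .
\]
This holds on both halves, so $B\le\Phi(\OPT)+C\omega\le C(\OPT+\gamma)$ and $\sqrt{B\lambda}\le C\omega$. Lemma~\ref{lem:mid}(b) now gives $\err_j(\hat h)\le\Phi(\OPT)+C\omega$ for every $j$. \qed

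\subsection{Proof of Theorem~\ref{thm:mro}}
For (i), use Lemma~\ref{lem:mid} with $\cK=\cH$, $f_0=h_0$ and one term in each combination, together with the event \eqref{eq:fixed}. Part (a) gives $\hat\epsilon_i\ge-C\gamma$. The solution $\hat g$ on either half therefore satisfies
\[
\herr_j(\hat g)=\hat R_j(\hat g)+\hat\epsilon_j\le\max_i\big(\herr_i(h^*)-\hat\epsilon_i\big)+\frac1n+\hat\epsilon_j\le\OPT+\epsilon_j+C\omega .
\]
The right side is at most $C(\OPT+\gamma)$, so part (b) proves (i).

For (ii), take $f_0$ on $D_j$ to be the projection of $h_0$ onto the $L^2(D_j)$ closure of $\cH$. Then $\cE=R_j$, \eqref{eq:margin} holds, and $\inf_\cH\cE=0$. The derivation of \eqref{eq:fixed} and the argument for (i) use only \eqref{eq:margin}, \eqref{eq:bern} and Lemma~\ref{lem:mid}. They therefore apply with $(\err_j,\OPT,\epsilon_j)$ replaced by $(R_j,R^*,0)$. \qed

\subsection{Proof of Theorem~\ref{thm:ratelb}}
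Let $k=\lfloor M/2\rfloor$ and take the domain $[k]\times\{\pm1\}$. Let $\cH$ consist of the functions $h_\theta(l,b)=\theta_l$ with $\theta\in[-1,1]^k$. There is one distribution concentrated on each point $(l,b)$, with one of them repeated if $M$ is odd. The label at $(l,b)$ is a sign with mean $\theta^*_l+b\sqrt v$, where $\theta^*\in[0,1/4]^k$. Then all $\epsilon_j=0$ and
\[
\max_j\err_j(h_\theta)=\big(\sqrt v+\|\theta-\theta^*\|_\infty\big)^2\ge v+2\sqrt v\,\|\theta-\theta^*\|_\infty .
\]
In particular $\OPT=v$. Each distribution sees a one-dimensional class, so $\delta_n^2=1/n$ is valid.

Let $\theta^*$ range over $0,\eta e_1,\dots,\eta e_k$, where the $e_l$ are coordinate vectors and $\eta=c\sqrt{\log(M)/n}$ for a small universal $c\le1/4$. These parameters are $\eta$-separated in $\ell_\infty$. Passing from $0$ to $\eta e_l$ changes the means of at most $6n$ labels by $\eta$, and all means lie in $[-\frac12,\frac34]$. The Kullback--Leibler divergence between the corresponding sample laws is thus at most $Cn\eta^2=Cc^2\log M$. For small $c$, Fano's inequality, or Le Cam's inequality when $k=1$, shows that every test among these parameters errs with probability bounded below by a universal constant on one of them \citep[Theorems 2.2 and 2.5]{tsybakov}. Hence $\E\|\hat\theta-\theta^*\|_\infty\ge\eta/C$ for some $\theta^*$, which proves the theorem. \qed

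\end{document}
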